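# Inexact Proximal Point Algorithms for Analytic Functions of Low Tensor Train Rank in Unknown Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor train (TT) methods for zeroth-order global optimization require coordinates in which the objective, or its Gibbs factor, has low rank. We show that for proximal steps of bounded radius these coordinates need not be known. We consider analytic functions with dimension-free derivative bounds that have bounded TT rank after an unknown rotation. We also allow averages of arbitrarily many such functions, each with its own rotation. For any fixed radius and accuracy, the nonconvex proximal subproblem on a Euclidean ball is solved globally, from function values, in time polynomial in the dimension $d$. For polynomials of degree $D$ and rank $r$ that are bounded by one on the unit ball, accuracy $\epsilon$ is reached in time $d^{(2r/\epsilon)^{c(D)}}$. The algorithm never recovers a rotation. It rests on a dimension-free sum-of-squares certificate for tensor trains and on an entropic relaxation of the Gibbs measure. The resulting inexact proximal point method reaches the global minimum, to any fixed accuracy, whenever every distant point can be improved by a fixed amount within a fixed radius. The exponents are large, and the results are theoretical.

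## 1 Introduction

Global minimization of a nonconvex function $f:\mathbb R^d\to\mathbb R$ from its values generally has a cost exponential in $d$. Efficient methods must therefore exploit structure. In this work the structure is low tensor train (TT) rank, and we ask whether it remains useful when the coordinates that reveal it are unknown.

Inexact proximal point (IPP) methods repeatedly approximate

$$\operatorname{prox}_{tf}(x):=\operatorname*{argmin}_{z}\phi(z),\qquad \phi(z)=f(z)+\frac1{2t}|z-x|^2. \tag{1}$$

Zhang, Han, Chow, Osher and Schaeffer [1] gave conditions under which such methods converge to the global minimum. Their TT-IPP algorithm estimates (1) by the mean of the Gibbs measure proportional to $\exp(-\phi/\delta)$, computed from a TT approximation of $\exp(-f/\delta)$. Their error analysis takes the accuracy of that approximation as given, and does not bound the total cost.

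There is also a mismatch between the two ingredients. The proximal operator commutes with rotations, but TT rank does not. A rotation can destroy the low rank of a separable benchmark without changing its landscape. A sum of differently rotated terms may have no good coordinate system at all.

We prove that these obstacles can be removed for analytic functions and steps of bounded radius. Suppose that $f$ is an average of functions $F_j(A_jx)$ with unknown contractions $A_j$. Suppose that each $F_j$, or each Gibbs factor $\exp(-F_j/\delta)$, has bounded TT rank, and that the derivatives obey dimension-free analytic bounds. Then $\phi$ can be minimized over a ball of fixed radius, to any fixed accuracy, in polynomial time. No genericity, incoherence or uniqueness of the minimizer is assumed.

The proof begins with an observation about a single unit vector. Divide its hidden coordinates into a few singletons and a few intervals of small Euclidean mass. Terms of degree three or more within one such interval contribute little. The remaining terms of a tensor train depend on boundedly many linear and quadratic forms.

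We cannot identify those forms. Instead, we compute a relaxed probability measure under which *every* bounded linear or quadratic form is concentrated. An entropy argument shows that $O(\log d)$ proximal penalties achieve this. The center of each penalty has boundedly many possible values, so all choices can be tried.

### 1.1 Prior work

Gibbs estimates of proximal operators are studied in [1, 2]. Later analyses treat fixed temperature [3] and the combination with local search [4]. The TT format is due to Oseledets [5], and TT optimizers such as [1, 6] work in the given coordinates. So do the tractability results for rank-one functions in [7]. Balada Gaggioli, Henrion and Korda [8] build moment relaxations from a given low-rank or TT representation.

Narrower classes have been treated in unknown coordinates. Zaitseva, Malykhin and Ryutin [9] recover analytic ridge functions on the ball in polynomial time. Herman et al. [10] analyze algorithms for rotated block-separable functions. We know of no earlier polynomial-time guarantee for general bounded TT rank in an unknown basis.

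For general polynomials on the sphere, the convergence bound of [11] for the sum-of-squares hierarchy [12] requires a level proportional to $d$. The approximation scheme of [13] measures error in the Frobenius norm, which is already $\sqrt d$ for $\sum_i y_i^4$. Barak, Kelner and Steurer [14] obtain quasi-polynomial time for nonnegative coefficients. Brandão and Harrow [15] use covering nets when a suitable decomposition is supplied.

Several of our ideas have earlier sources.

- Reducing variances before rounding is the principle of correlation rounding [14, 16].
- The entropy potential is that of matrix multiplicative weights [17].
- Forms of large variance are found by the algorithm of Naor, Regev and Vidick [18].
- Partitioning by mass and retaining degrees one and two follows Christ and Kiselev [19] and Lyons [20].
- Lemma 2 is related to weighted Hardy inequalities [21] and the matrix Carleson embedding theorem [22]. We prove the form that we need.
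- The outer loop follows the run-and-inspect pattern of [23].

### 1.2 Contributions and organization

1. Polynomials of bounded degree and TT rank have sum-of-squares certificates of boundedness whose degree and constants are independent of the dimension (Proposition 1).
2. Gaussian rounding is accurate for all bounded polynomials of this kind, in all orthonormal bases, once linear and quadratic forms are concentrated (Theorem 3).
3. Their convex hull admits a polynomial-time approximation scheme for minimization on the unit ball (Theorem 4).
4. For analytic functions satisfying Assumptions 1 and 2, this gives polynomial-time proximal steps of fixed radius and accuracy (Theorem 1). Under the additional Assumption 3, it gives global minimization on $\mathbb R^d$ to fixed accuracy (Theorem 2).

Section 2 states the assumptions and analyzes the IPP method. Section 3 develops the estimates for tensor trains. Section 4 gives the inner algorithm, and Section 5 discusses limitations. Two proofs are deferred to Appendix A.

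## 2 Inexact proximal point methods in unknown coordinates

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $B(x,R)$ is a closed ball. We count function evaluations, real arithmetic operations and Gaussian samples.

**Definition 1.** A function $\psi(y_1,\dots,y_N)$ on a box has *TT rank at most $r$* if, for every $s$, it is a sum of at most $r$ products $a(y_{\le s})\,b(y_{>s})$.

We make the following assumptions on a set $\Omega\subset\mathbb R^d$.

**Assumption 1.** The function $f$ is a finite sum

$$f(x)=\sum_j\lambda_jF_j(A_jx),\qquad \sum_j|\lambda_j|\le1,$$

where $A_j\in\mathbb R^{N_j\times d}$ has spectral norm at most one. Near each point of $A_j\Omega$ we can write $F_j=\Phi(\psi_1,\dots,\psi_r)$, where $\Phi$ and the $\psi_i$ are real analytic and each $\psi_i$ has TT rank at most $r$.

**Assumption 2.** There is $L\ge1$ such that $|\partial_u^kF_j(y)|\le k!\,L^k$ for all $j$, all $k\ge2$, all $y\in A_j\Omega$ and all unit vectors $u$.

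The algorithms know only $r$ and $L$. The number of terms and the dimensions $N_j$ are unrestricted. Assumption 1 includes $F(Qx)$ for an orthogonal $Q$ and an analytic $F$ of TT rank $r$. Taking $\Phi=-\delta\log$ includes the case where $\exp(-F/\delta)$ has rank $r$ at a single temperature.

**Theorem 1.** *Fix $r,L,R$ and $\epsilon>0$. There is $c=c(r,L,R,\epsilon)$ with the following property. Suppose Assumptions 1 and 2 hold on $B(x,R)$, that $|\nabla f(x)|\le L$, and that $t\in[1/L,\infty]$. For $\zeta\in(0,1)$, a randomized algorithm uses at most $d^{c}\log(2/\zeta)$ evaluations and operations and, with probability at least $1-\zeta$, returns $z\in B(x,R)$ satisfying*

$$\phi(z)\le\min_{B(x,R)}\phi+\epsilon .$$

*The evaluations may contain arbitrary errors of size at most $d^{-c}$.*

*Proof.* See Appendix A.2, which reduces the statement to Theorem 4. ∎

If the assumptions hold on $\mathbb R^d$ and $f(x)-\inf f\le\Delta$, then $|\nabla f(x)|\le2L\sqrt\Delta$ and $\operatorname{prox}_{tf}(x)\subset B(x,\sqrt{2t\Delta})$. For fixed finite $t$ and $\Delta$, Theorem 1 therefore also solves the unconstrained problem (1) to any fixed accuracy in value.

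Long distances are covered by iteration.

**Algorithm 1 (IPP with bounded steps).** Input: $x^0,R,\epsilon,\zeta$. Set $G=1+L^2R+\epsilon/R$. For $k=0,1,\dots$:

1. Compute the forward-difference gradient $g^k$ at $x^k$ with step $1/(L^2\sqrt d)$.
2. If $|g^k|\ge G$, set $z^k=x^k-Rg^k/|g^k|$.
3. Otherwise, obtain $z^k$ from Theorem 1 with $t=\infty$, accuracy $\epsilon/2$ and failure probability $\zeta/(2(k+1)^2)$.
4. If $f(z^k)\le f(x^k)-\epsilon/2$, set $x^{k+1}=z^k$. Otherwise, return $x^k$.

**Assumption 3.** The function $f$ has a global minimizer $x^*$. There are $R,\epsilon_0>0$ such that every $x$ with $|x-x^*|>R$ satisfies $\min_{B(x,R)}f<f(x)-\epsilon_0$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold on $\mathbb R^d$ and $\Delta:=f(x^0)-\inf f<\infty$. Algorithm 1 uses at most $d^{c}(1+\Delta)\log((2+\Delta)/\zeta)$ exact evaluations and operations, where $c=c(r,L,R,\epsilon)$. With probability at least $1-\zeta$, its output satisfies*

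$$f(x)\le\min_{B(x,R)}f+\epsilon. \tag{2}$$

*If Assumption 3 holds with this $R$ and with $\epsilon_0\ge\epsilon$, then (2) implies $f(x)\le f(x^*)+\epsilon$.*

*Proof.* The Hessian has norm at most $2L^2$, so $|g^k-\nabla f(x^k)|\le1$. In Step 2,

$$f(z^k)\le f(x^k)-R(G-1)+L^2R^2=f(x^k)-\epsilon .$$

In Step 3 the gradient has norm at most $G+1$, so Theorem 1 applies with $\max\{L,G+1\}$ in place of $L$.

There are at most $1+2\Delta/\epsilon$ iterations, and the failure probabilities sum to less than $\zeta$. The algorithm can stop only after Step 3, which gives (2). Under Assumption 3, inequality (2) forces $x^*\in B(x,R)$. ∎

**Examples.** Two standard benchmarks satisfy all three assumptions after any rotation and shift, with constants independent of $d$.

- The Rastrigin function $\sum_i(y_i^2+10-10\cos2\pi y_i)$ has rank two, and we may take $L=20$, $R=2$ and $\epsilon_0=1/2$. Let $|y|>2$. If some $|y_i|\ge1$, moving that coordinate one unit toward zero gains at least one. Otherwise, zeroing a set of coordinates of squared mass between one and two gains at least one.
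- The Griewank function $1+|y|^2/4000-\prod_i\cos(y_i/\sqrt i)$ has rank at most three, and we may take $L=2$, $R=100$ and $\epsilon_0=1/2$. If $|y|>100$, a step of length 100 toward zero lowers the quadratic term by more than $5/2$, while the product changes by at most two.

These examples only illustrate the assumptions. Algorithm 1 uses nothing about their particular form.

## 3 Tensor trains under pseudo-expectations

Fix $D\ge2$. In this section and the next, $C$ denotes a number, changing from line to line, that is at most $(2r)^{c(D)}$. It never depends on the number of variables.

**Definition 2.** Let $\mathcal P_{r,D}$ be the convex hull of the polynomials $F(Ax)$ on $\mathbb R^d$, where $A\in\mathbb R^{N\times d}$ has spectral norm at most one and $N$ is arbitrary. Here $F$ has degree at most $D$, has TT rank at most $r$, and satisfies $|F|\le1$ on the real unit ball.

### 3.1 Preliminaries

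Write $\|F\|$ for the supremum of $|F|$ on the complex unit ball. If $\deg F\le D$, then $\|F\|$ is at most $C$ times the supremum on the real unit ball. To see this, restrict $F$ to the plane spanned by the real and imaginary parts of a point. The maximum principle also gives $|F(z)|\le a^D\|F\|$ whenever $|z|\le a$ and $a\ge1$.

A polynomial has TT rank at most $r$ if and only if

$$F(y)=\alpha^\top G_1(y_1)\cdots G_N(y_N)\beta \tag{3}$$

for some $r\times r$ polynomial matrices $G_i$ [5, Theorem 2.1]. We use two elementary rules.

**(R1)** Applying a linear operator in one variable does not increase the rank. Neither does applying a linear functional in an interval of consecutive variables. Both facts follow from (3).

**(R2)** Given disjoint intervals, prescribe for each a set of allowed degrees, and retain the monomials that comply on every interval. This multiplies the rank by at most $D+1$. Indeed, an interval lying on one side of a cut cannot increase the rank at that cut. At most one interval $I$ straddles the cut, and its projection is a linear combination of $D+1$ dilations of $y_I$.

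If each interval has a single allowed degree, the projection in (R2) is an average over phase rotations. It then does not increase $\|F\|$.

**Lemma 1.** *Let $g$ have degree at most $D$, rank at most $r$ and norm at most one. For any interval $I$,*

$$g(y)=\sum_{a\le r^2}\varphi_a(y_I)\,\psi_a(y_{I^c}),$$

*where all factors have degree at most $D$, rank at most $r$ and norm at most $C$. The factors inherit any homogeneity of $g$ in groups of their variables.*

*Proof.* By (3), the restrictions $g(\cdot,b)$, with $b$ in the real unit ball, span a space of dimension at most $r^2$. Among them choose a basis $(\varphi_a)$ of maximal volume. By Cramer's rule, the coefficients $\psi_a(b)$ of $g(\cdot,b)$ have modulus at most one on that ball. Each $\psi_a$ arises from $g$ by a linear functional in $y_I$. The claims follow from (R1) and the norm estimates above. ∎

### 3.2 A dimension-free certificate

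The following weighted estimate prevents logarithmic losses in the dimension.

**Lemma 2.** *Let $b_1,\dots,b_N\in\mathbb R^r$ and $T_1,\dots,T_N\in\mathbb R^{r\times r}$. For $i\le j$, put $e_{ij}(c)=b_i^\top T_{i+1}\cdots T_jc$. There are nonnegative weights with $\sum_i\theta_{ij}\le6r^4$ for every $j$ and $\sum_s\omega_{is}\le121r^3$ for every $i$, such that*

$$e_{ij}(c)^2\le\theta_{ij}\sum_{s\le j}\omega_{is}\sum_{l\le s}e_{lj}(c)^2\qquad(i\le j,\ c\in\mathbb R^r). \tag{4}$$

*Proof.* See Appendix A.1. ∎

If $F(0)=0$, grouping monomials by their smallest index gives a unique representation

$$F=\sum_i y_i\,w_i(y_{\ge i}).$$

Define $\Gamma(F)=\sum_iw_i^2$. We write $p\le_{\rm sos}q$ when $q-p$ is a sum of squares of polynomials.

**Proposition 1.** *Let $F$ be homogeneous of degree $k\in\{1,\dots,D\}$, with rank at most $r$ and $\|F\|\le1$. Then*

$$\Gamma(F)\le_{\rm sos}C|y|^{2k-2}\qquad\text{and}\qquad F^2\le_{\rm sos}C|y|^{2k}.$$

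*Proof.* Lagrange's identity gives $F^2\le_{\rm sos}|y|^2\Gamma(F)$, so the first bound implies the second. We use induction on $k$. The case $k=1$ is immediate.

For $k\ge2$, group the monomials once more:

$$w_i=y_iH_{ii}+\sum_{j>i}y_jH_{ij},\qquad H_{ij}=H_{ij}(y_{\ge j}).$$

*Diagonal terms.* The polynomial $H_{ii}$ is homogeneous of degree $k-2$ and has rank at most $r$ by (R1). For $|y|\le1$,

$$H_{ii}(y)=\frac1{2\pi\mathrm i}\oint_{|\sigma|=2}\frac{F(0,\dots,0,\sigma,y_{>i})}{\sigma^2(\sigma-y_i)}\,d\sigma,$$

so $\|H_{ii}\|\le C$. By induction, or directly if $k=2$,

$$\sum_iy_i^2H_{ii}^2\le_{\rm sos}C|y|^{2k-2}. \tag{5}$$

*Terms crossing one cut.* Fix $s$. For $u\in\mathbb R^s$, define

$$g_u(y_{>s})=\sum_{i\le s}u_i\,\partial_iF(0,y_{>s})=\sum_{j>s}y_j\sum_{i\le s}u_iH_{ij}.$$

The linear map $u\mapsto g_u$ has rank at most $r$. For unit $u$, the polynomial $g_u$ is homogeneous of degree $k-1$ and has TT rank at most $r$. Its norm is at most $C$ by Cauchy's estimate.

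Choose an orthonormal basis $(u^a)$ of $\mathbb R^s$ with all but at most $r$ vectors in the kernel. The induction hypothesis gives

$$W_s:=\sum_{i\le s<j}H_{ij}^2=\sum_a\Gamma(g_{u^a})\le_{\rm sos}C|y|^{2k-4}. \tag{6}$$

*Combining the cuts.* In (3), put $T_s=G_s(0)$ and

$$b_i^\top=\alpha^\top T_1\cdots T_{i-1}G_i'(0),\qquad \gamma_j(y)=\frac{G_j(y_j)-T_j}{y_j}\,G_{j+1}(y_{j+1})\cdots G_N(y_N)\beta .$$

Then $H_{ij}=e_{i,j-1}(\gamma_j(y))$ for $i<j$. The difference of the two sides of (4) is a positive semidefinite quadratic form in $c$. It therefore becomes a sum of squares when $c=\gamma_j(y)$.

Terms with $\theta_{i,j-1}=0$ vanish and may be omitted. Summing over $j$ and using (6),

$$\sum_{j>i}\frac{H_{ij}^2}{\theta_{i,j-1}}\le_{\rm sos}\sum_s\omega_{is}W_s\le_{\rm sos}C|y|^{2k-4}.$$

A second application of Lagrange's identity gives

$$\sum_i\Big(\sum_{j>i}y_jH_{ij}\Big)^2\le_{\rm sos}C|y|^{2k-4}\sum_jy_j^2\sum_{i<j}\theta_{i,j-1}\le_{\rm sos}C|y|^{2k-2}.$$

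Together with (5), this completes the induction. ∎

### 3.3 Error analysis

Add one unused coordinate to $x$. Minimization over the unit ball of $\mathbb R^d$ then becomes minimization over the unit sphere $\mathbb S\subset\mathbb R^{d+1}$.

A *pseudo-expectation* is a linear functional $\mu$ on the restrictions to $\mathbb S$ of polynomials of degree at most $4D$, such that $\mu(1)=1$ and $\mu(q^2)\ge0$ whenever $\deg q\le2D$. These functionals form a convex set $\mathcal M$, which contains all probability measures on $\mathbb S$. They obey the Cauchy–Schwarz inequality.

We write $p\preceq q$ when $q-p$ agrees on $\mathbb S$ with a sum of such squares. This implies $\mu(p)\le\mu(q)$ for all $\mu\in\mathcal M$.

If $y=Ax$ and $A$ is a contraction, then $|y|^2\preceq1$. Applying Proposition 1 to homogeneous parts shows that every $F$ of degree at most $D$ and rank at most $r$ satisfies

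$$F(Ax)^2\preceq C\|F\|^2. \tag{7}$$

In particular, $|\mu(p)|\le C$ for all $p\in\mathcal P_{r,D}$ and $\mu\in\mathcal M$.

A *test form* is a linear or quadratic form $h$ with $|h|\le1$ on $\mathbb S$. For such a form, $1-h^2$ agrees on $\mathbb S$ with a sum of squares of total degree $2\deg h$. Define

$$v(\mu)=\max_{h\text{ a test form}}\operatorname{Var}_\mu(h)\le1,\qquad \operatorname{Var}_\mu(h)=\mu(h^2)-\mu(h)^2 .$$

Let $Z_\mu$ be the Gaussian vector with the same first and second moments as $\mu$. It is nonzero almost surely, and we set $\widehat Z_\mu=Z_\mu/|Z_\mu|$.

**Theorem 3.** *For all $p\in\mathcal P_{r,D}$ and $\mu\in\mathcal M$,*

$$\big|\mu(p)-\mathbb E\,p(\widehat Z_\mu)\big|\le C\,v(\mu)^{1/(4D+2)}.$$

*Proof.* By linearity, we may assume $p=F(y)$ with $y=Ax$. Write $v=v(\mu)$ and $Z=Z_\mu$, and let $\nu\in\mathcal M$ be the law of $\widehat Z_\mu$.

*Step 1: both functionals concentrate test forms.* Let $b$ and $\Sigma$ be the mean and covariance of $Z$. Then $\|\Sigma\|_2\le v$ and $|b|^2+\operatorname{tr}\Sigma=1$. For symmetric $M$ with $\|M\|_2\le1$,

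$$\operatorname{Var}(Z^\top MZ)=2\operatorname{tr}(M\Sigma M\Sigma)+4b^\top M\Sigma Mb\le4v .$$

Every test form also satisfies $|h(Z)-h(\widehat Z_\mu)|\le\big||Z|^2-1\big|$. Hence, for both $\lambda=\mu$ and $\lambda=\nu$,

$$\lambda\big((h-\mu(h))^2\big)\le16v .$$

Telescoping a product and applying Cauchy–Schwarz now gives, for any $s\le D$ test forms,

$$\Big|\lambda(h_1\cdots h_s)-\prod_{i}\mu(h_i)\Big|\le4D\sqrt v. \tag{8}$$

*Step 2: partition the hidden coordinates.* Fix an integer $m\ge1$. The masses $\mu(y_i^2)$ sum to at most one. For $l=1,\dots,m$, mark the first index, if any, at which their cumulative sum reaches $l/m$.

This divides the indices into at most $m$ singletons and at most $m+1$ remaining intervals $I_1,I_2,\dots$, with $\mu(|y_{I_l}|^2)\le1/m$. Each $|y_{I_l}|^2$ is a test form, so Step 1 gives

$$\sum_l\lambda(|y_{I_l}|^4)\le\frac2m+32(m+1)v. \tag{9}$$

*Step 3: remove high degrees within each interval.* Let $\Pi_l$ retain the monomials of degree at most two in $y_{I_l}$, and put $\Pi=\prod_l\Pi_l$. Then

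$$F-\Pi F=\sum_l\sum_{k=3}^Dg_{l,k},$$

where $g_{l,k}$ is the part of $\Pi_1\cdots\Pi_{l-1}F$ of degree $k$ in $y_{I_l}$. By (R2), its rank is at most $(D+1)r$.

Its norm is also bounded independently of $m$. Let $\xi=3e^{\mathrm i\vartheta}$, where $\vartheta$ has the probability density

$$\frac1{2\pi}\Big(1+\frac23\cos\vartheta+\frac29\cos2\vartheta\Big).$$

Then $\mathbb E\xi^k=1$ for $k=0,1,2$, and $\mathbb E\xi^k=0$ for $k\ge3$. Thus $\Pi_1\cdots\Pi_{l-1}F$ is obtained by multiplying the corresponding intervals by independent copies of $\xi$ and averaging. It follows that $\|g_{l,k}\|\le3^D\|F\|$.

By Lemma 1, $g_{l,k}$ is a sum of at most $C$ products $\varphi\psi$, where $\varphi=\sum_{i\in I_l}y_iw_i$ is homogeneous of degree $k\ge3$ in $y_{I_l}$. Completing squares and using Proposition 1 and (7),

$$\pm\varphi\psi\preceq\frac{|y_{I_l}|^2}{\sqrt m}+\frac{\sqrt m}{4}\,\psi^2\,\Gamma(\varphi)\preceq\frac{|y_{I_l}|^2}{\sqrt m}+C\sqrt m\,|y_{I_l}|^4 .$$

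These certificates have degree at most $4D$. Summing over $l$ and using (9),

$$|\lambda(F-\Pi F)|\le C\big(m^{-1/2}+m^{3/2}v\big). \tag{10}$$

*Step 4: factor the remainder.* Split $\Pi F$ according to its degree in each part of the partition. There are at most $(2m+2)^D$ components. Each involves at most $D$ parts, has norm at most $\|F\|$, and has rank at most $(D+1)r$.

Repeated use of Lemma 1 writes each component as a sum of at most $C$ products of homogeneous factors of norm at most $C$, with one factor per part. A factor on an interval $I_l$ has degree at most two. A factor on a singleton is a multiple of a power of a linear form.

Every product is therefore a product of at most $D$ test forms, with a coefficient of modulus at most $C$. By (8),

$$|\mu(\Pi F)-\nu(\Pi F)|\le Cm^D\sqrt v .$$

Combining this with (10) bounds the error by $C(m^{-1/2}+m^D\sqrt v)$. Choose $m=\lceil v^{-1/(2D+1)}\rceil$, or let $m\to\infty$ if $v=0$. ∎

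## 4 An entropic algorithm for the proximal step

By Theorem 3, it suffices to find $\mu\in\mathcal M$ for which $v(\mu)$ is small and $\mu(p)$ does not much exceed $\min_{\mathbb S}p$.

The Gibbs measure used in [1] minimizes the expectation of $f$ plus a proximal penalty, minus $\delta$ times the entropy. We use the same variational form with three changes. Measures become pseudo-expectations, the entropy is that of a moment matrix, and the penalties act on quadratic features.

### 4.1 The algorithm

Let $n=d+2$ and $\bar x=(1,x)/\sqrt2\in\mathbb R^n$. The matrix

$$\rho(\mu)=\mu\big(\bar x\bar x^\top\otimes\bar x\bar x^\top\big)$$

is positive semidefinite with trace one. Its entropy $S(\mu)=-\operatorname{tr}\rho(\mu)\log\rho(\mu)$ lies in $[0,2\log n]$ and vanishes at point masses. By the quantum Pinsker inequality [24], $\operatorname{tr}\rho\log\rho$ is $1$-strongly convex in the trace norm $\|\cdot\|_1$.

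For symmetric $M$ with $\|M\|_2\le1$, put $h_M=\bar x^\top M\bar x$. If $|a|\le1$, then $q=(h_M-a)^2$ satisfies $\mu(q)=\operatorname{tr}[(M-aI)^{\otimes2}\rho(\mu)]$. Consequently,

$$|\mu(q)-\mu'(q)|\le4\|\rho(\mu)-\rho(\mu')\|_1. \tag{11}$$

We use the following result [18, Theorem 1]. There is an absolute constant $c_0>0$ and a polynomial-time algorithm that, given a real bilinear form $\mathcal B$ on $n\times n$ matrices, finds orthogonal $U,V$ such that $\mathcal B(U,V)$ is at least $c_0$ times its maximum over orthogonal pairs. If the randomized form of this algorithm is used, repetition makes its failure probability negligible.

**Lemma 3.** *Given $\mu\in\mathcal M$, one can find in polynomial time a symmetric $M$ with $\|M\|_2\le1$ and $\operatorname{Var}_\mu(h_M)\ge c_0v(\mu)/4$.*

*Proof.* Apply the cited algorithm to the positive semidefinite form $\mathcal B(U,V)=\operatorname{Cov}_\mu(\bar x^\top U\bar x,\bar x^\top V\bar x)$. Every test form equals $h_M$ or $2h_M$ for some symmetric contraction $M$, and contractions are convex combinations of orthogonal matrices. The maximum of $\mathcal B$ is therefore at least $v(\mu)/4$.

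By Cauchy–Schwarz, one of $\mathcal B(U,U)$ and $\mathcal B(V,V)$ is at least $\mathcal B(U,V)$. Take the symmetric part of the corresponding matrix. ∎

**Algorithm 2 (entropic search).** Input: a polynomial $p$ and $\eta,\zeta\in(0,1)$. Set

$$\delta=\frac{\eta}{2\log n},\qquad K=\Big\lceil\frac1{\delta\eta^2}\Big\rceil .$$

Let $\mathcal A\subset[-1,1]$ be an $\eta$-net with $\lceil1/\eta\rceil$ points. Explore a tree whose root carries the convex function $J_0(\mu)=\mu(p)-\delta S(\mu)$. At every node of depth $k<K$:

1. Find $\mu_k$ minimizing $J_k$ over $\mathcal M$ to accuracy $\delta\eta^2/2$.
2. Record $\lceil\log_2(2/\zeta)\rceil$ independent samples of $\widehat Z_{\mu_k}$.
3. Obtain $h_k=h_M$ by applying Lemma 3 to $\mu_k$.
4. For each $a\in\mathcal A$, create a child carrying
$$J_{k+1}(\mu)=J_k(\mu)+\delta\eta\,\mu\big((h_k-a)^2\big).$$

Return the recorded point with the least value of $p$.

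### 4.2 Convergence and complexity

**Theorem 4.** *Let $p\in\mathcal P_{r,D}$ be given by its monomial coefficients, and let $\epsilon,\zeta\in(0,1)$. For a suitable $\eta$, Algorithm 2 runs in time*

$$d^{(2r/\epsilon)^{c(D)}}\log(2/\zeta)$$

*and, with probability at least $1-\zeta$, yields $x\in B(0,1)$ with $p(x)\le\min_{B(0,1)}p+\epsilon$.*

*Proof.* Let $x^*$ minimize $p$ on $\mathbb S$. Follow a branch on which $|a_k-h_k(x^*)|\le\eta$ at every depth. Write $q_k=(h_k-a_k)^2$ and $J_k^*=\min_{\mathcal M}J_k$.

Evaluating $J_k$ at the point mass at $x^*$ gives

$$J_k^*\le p(x^*)+K\delta\eta^3\le p(x^*)+2\eta\qquad(k\le K). \tag{12}$$

The penalties are nonnegative and $\delta S\le\eta$, so

$$\mu_k(p)\le p(x^*)+4\eta\qquad(k<K). \tag{13}$$

We next show that some $\mu_k$ has small variance. Let $\mu_k^*$ be an exact minimizer of $J_k$. Strong convexity gives

$$J_k(\mu)\ge J_k^*+\frac\delta2\|\rho(\mu)-\rho(\mu_k^*)\|_1^2\qquad(\mu\in\mathcal M).$$

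In particular, $\|\rho(\mu_k)-\rho(\mu_k^*)\|_1\le\eta$. Using (11) twice, together with $\mu_k(q_k)\ge\operatorname{Var}_{\mu_k}(h_k)$,

$$\begin{aligned}
J_{k+1}^*-J_k^*&\ge\delta\min_{s\ge0}\Big\{\frac{s^2}2+\eta\big(\mu_k^*(q_k)-4s\big)\Big\}\\
&=\delta\eta\big(\mu_k^*(q_k)-8\eta\big)\\
&\ge\delta\eta\big(\operatorname{Var}_{\mu_k}(h_k)-12\eta\big).
\end{aligned}$$

By (7) and (12), $J_K^*-J_0^*\le C$. Since $K\delta\eta\ge1/\eta$, summing shows that $\operatorname{Var}_{\mu_k}(h_k)\le C\eta$ for some $k<K$. Lemma 3 then gives $v(\mu_k)\le C\eta$.

For this $k$, Theorem 3 and (13) imply

$$\mathbb E\,p(\widehat Z_{\mu_k})-p(x^*)\le C\eta^{1/(4D+2)}.$$

Take $\eta=(\epsilon/2C)^{4D+2}$. The variable $p(\widehat Z_{\mu_k})-p(x^*)$ is nonnegative. By Markov's inequality, each sample at this node is $\epsilon$-optimal with probability at least $1/2$.

It remains to bound the cost. The depth is $O(\eta^{-3}\log n)$, so the tree has $n^{O(\eta^{-4})}$ nodes. The set $\mathcal M$ is an explicit bounded spectrahedron of size $d^{O(D)}$, with the uniform measure in its relative interior. It is the same at every node. The ellipsoid method [25] therefore performs Step 1 in time polynomial in $d^D$ and $1/\eta$. ∎

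**Remark 1 (smoothness cannot replace analyticity).** Let $b$ be a fixed $C^\infty$ function that vanishes on $(-\infty,1/2]$ and has $b(1)=1$. For a random unit vector $q$, the function $-b(\langle q,x\rangle)$ has rank one in a hidden basis. It is nonzero at any given point of the unit ball with probability at most $e^{-d/8}$. An algorithm querying in that ball therefore needs exponentially many evaluations. This is the known obstruction for ridge functions; see [9].

**Remark 2 (dependence on accuracy).** The running time in Theorem 4 cannot be polynomial in both $d$ and $1/\epsilon$ unless $\mathrm{NP}\subset\mathrm{BPP}$. For a graph with edge set $E$ and clique number $\omega$, the polynomial $-|E|^{-1}\sum_{ij\in E}x_i^2x_j^2$ lies in $\mathcal P_{1,4}$. By the Motzkin–Straus theorem [26], its minimum on the unit ball is $-(1-1/\omega)/(2|E|)$.

## 5 Conclusions

For analytic functions with dimension-free derivative bounds, bounded TT rank makes proximal steps of fixed radius and accuracy tractable even when the coordinates are unknown. The same holds for averages of differently rotated terms. The hidden coordinates appear only in the analysis.

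The results have three main limitations. First, the exponent of $d$ grows with the rank, the radius, the derivative bound and the accuracy. Algorithm 2 is not proposed as a practical replacement for TT-IPP, and we report no experiments. Second, global minimization over distances that grow with $d$ relies on Assumption 3. Without it, Theorem 2 gives only (2). Third, Theorem 1 tolerates only inverse-polynomial deviations from the low-rank structure.

Two questions remain open. Can the exponent be made independent of the accuracy for a single hidden tensor train? Can balls of radius comparable to $\sqrt d$ be treated, with error $\epsilon d$, without Assumption 3?

## References

[1] M. Zhang, F. Han, Y. T. Chow, S. Osher, H. Schaeffer. Inexact proximal point algorithms for zeroth-order global optimization. arXiv:2412.11485.

[2] S. Osher, H. Heaton, S. Wu Fung. A Hamilton–Jacobi-based proximal operator. Proc. Natl. Acad. Sci. 120 (2023).

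[3] E. Naldi, H. Labarrière, C. Molinari, S. Villa. Convergence of zeroth-order proximal point algorithms in the high-temperature regime. arXiv:2605.11929.

[4] G. Lauga, C. Molinari, S. Vaiter. Proximal basin hopping: global optimization with guarantees. arXiv:2605.18364.

[5] I. Oseledets. Tensor-train decomposition. SIAM J. Sci. Comput. 33 (2011).

[6] A. Chertkov, G. Ryzhakov, G. Novikov, I. Oseledets. Optimization of functions given in the tensor train format. arXiv:2209.14808.

[7] D. Krieg, D. Rudolf. Recovery algorithms for high-dimensional rank one tensors. arXiv:1711.03986.

[8] L. Balada Gaggioli, D. Henrion, M. Korda. Global optimization of low-rank polynomials, arXiv:2512.08394; Composition and tensor train structure in polynomial optimization, arXiv:2604.17563.

[9] T. Zaitseva, Y. Malykhin, K. Ryutin. Recovery of regular ridge functions on the ball. arXiv:2102.13203.

[10] D. Herman et al. Mechanisms for quantum advantage in global optimization of nonconvex functions. arXiv:2510.03385.

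[11] K. Fang, H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Math. Program. 190 (2021).

[12] J. B. Lasserre. Global optimization with polynomials and the problem of moments. SIAM J. Optim. 11 (2001).

[13] W. Fernandez de la Vega, M. Karpinski, R. Kannan, S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. STOC 2005.

[14] B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. STOC 2014.

[15] F. Brandão, A. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065.

[16] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.

[17] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC 2007.

[18] A. Naor, O. Regev, T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. Theory Comput. 10 (2014).

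[19] M. Christ, A. Kiselev. Maximal functions associated to filtrations. J. Funct. Anal. 179 (2001).

[20] T. Lyons. Differential equations driven by rough signals. Rev. Mat. Iberoam. 14 (1998).

[21] B. Muckenhoupt. Hardy's inequality with weights. Studia Math. 44 (1972).

[22] A. Culiuc, S. Treil. The Carleson embedding theorem with matrix weights. Int. Math. Res. Not. (2019).

[23] Y. Chen, Y. Sun, W. Yin. Run-and-inspect method for nonconvex optimization and global optimality bounds for R-local minimizers. Math. Program. 176 (2019).

[24] J. Watrous. The Theory of Quantum Information. Cambridge University Press, 2018.

[25] M. Grötschel, L. Lovász, A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.

[26] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math. 17 (1965).

## Appendix A Additional proofs

### A.1 Proof of Lemma 2

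We may assume that all $T_j$ are invertible. The general case follows by approximation, because the weights lie in a compact set and (4) passes to the limit.

Each sequence $(e_{ij}(c))_{i\le j}$ is then a truncation of an element of $\{(e_{iN}(c))_i:c\in\mathbb R^r\}$. Write $\|e\|_s=|e_{\le s}|$. It suffices to construct, for every subspace $E$ of dimension $p\le r$, weights such that

$$e_i^2\le\theta_{ij}\sum_{s\le j}\omega_{is}\|e\|_s^2\qquad(e\in E,\ i\le j). \tag{14}$$

We use induction on $p$, with bounds $\sum_i\theta_{ij}\le\Theta_p$ and $\sum_s\omega_{is}\le\Omega_p$ that are independent of $N$. For $p=0$, take zero weights.

Put $\tau=1/r$ and $q=(1+\tau^2)^{-1/2}$, so that $\sum_{k\ge0}q^k\le4r^2$. Set $s_1=1$. Let $s_{k+1}$ be the least $s>s_k$ such that

$$\|e\|_s^2>(1+\tau^2)\|e\|_{s_k}^2\quad\text{for every nonzero }e\in E .$$

If there is no such $s\le N$, put $s_{k+1}=N+1$ and stop. The blocks $I_k=[s_k,s_{k+1})$ partition the indices. Weights not specified below are zero.

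*Different blocks.* Let $i\in I_k$ and $j\in I_m$ with $m>k$. Let $\ell_i$ be the $i$th diagonal entry of the orthogonal projector onto $E|_{I_k}$, so that $\sum_{i\in I_k}\ell_i\le r$. Then

$$e_i^2\le\ell_i|e_{I_k}|^2\le\ell_i\|e\|_{s_{k+1}}^2\le\ell_i\,q^{2(m-k-1)}\|e\|_{s_m}^2 .$$

Thus (14) holds with $\theta_{ij}=\ell_iq^{m-k-1}$ and $\omega_{i,s_m}=q^{m-k-1}$.

*The same block.* Let $i\le j$ lie in $I_k$, and set $\omega_{i,s_k}=2$. If $i=s_k$, then $\theta_{ij}=1$ suffices.

Otherwise $i$ lies in $I^\circ=I_k\setminus\{s_k\}$. The stopping condition fails at $s_{k+1}-1$, so some nonzero $u\in E$ satisfies $|u_{I^\circ}|\le\tau\|u\|_{s_k}$. Fix one such $u$ for the block.

Choose a complement $E'$ of $u$ in $E$ that is orthogonal to $u$ for the semi-inner product defining $\|\cdot\|_{s_k}$. If $\|u\|_{s_k}=0$, any complement has this property. For $e=au+e'$ with $e'\in E'$, we obtain

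$$|au_{I^\circ}|\le\tau\|e\|_{s_k},\qquad |e'_{(s_k,s]}|\le(1+\tau)\|e\|_s\quad(s\in I^\circ).$$

Let $\theta',\omega'$ be the weights supplied by induction for $E'|_{I^\circ}$. Put $\pi_i=u_i^2/|u_{I^\circ}|^2$, or $\pi_i=0$ if the denominator vanishes. Then

$$\begin{aligned}
e_i^2&\le(1+\tau^{-1})(au_i)^2+(1+\tau)(e_i')^2\\
&\le2\pi_i\|e\|_{s_k}^2+(1+\tau)^3\,\theta'_{ij}\sum_{s\in I^\circ,\,s\le j}\omega'_{is}\|e\|_s^2 .
\end{aligned}$$

Hence (14) holds with $\theta_{ij}=\pi_i+\theta'_{ij}$ and $\omega_{is}=(1+\tau)^3\omega'_{is}$ for $s\in I^\circ$.

Summing the weights shows that we may take

$$\Theta_p=\Theta_{p-1}+4r^3+2,\qquad \Omega_p=(1+1/r)^3\Omega_{p-1}+4r^2+2 .$$

It follows that $\Theta_r\le6r^4$ and $\Omega_r\le6\exp(3)\,r^3\le121r^3$. ∎

### A.2 Proof of Theorem 1

We may assume $\epsilon<1$. Constants in this proof depend only on $r,L,R,\epsilon$. Define

$$g(z)=\phi(x+Rz)-\phi(x),\qquad |z|\le1 .$$

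The assumptions give a constant $\Lambda\ge1$ with $|\partial_u^kg(z)|\le k!\,\Lambda^k$ for all $k\ge1$ and all unit $u$. Let $g_k$ be the homogeneous Taylor term of degree $k$ of $g$ at zero.

*Step 1: polynomial approximation.* For each real $z$ with $|z|\le1$, the function $\sigma\mapsto g(\sigma z)$ extends holomorphically to the $1/(2\Lambda)$-neighborhood of $[0,1]$. It is bounded there by $\Lambda+1$.

Let $U$ be the $1/(4\Lambda)$-neighborhood of $[0,1]$. By Runge's theorem, $\sigma/(\sigma-1)$ is a uniform limit on $\partial U$ of polynomials $\sum_kb_k\sigma^{-k}$. Substitute such a polynomial into

$$g(z)=\frac1{2\pi\mathrm i}\oint_{\partial U}g(\sigma z)\,\frac{\sigma}{\sigma-1}\,\frac{d\sigma}{\sigma}$$

and take real parts. We obtain $D\ge2$ and real numbers $b_1,\dots,b_D$, depending only on $\Lambda$ and $\epsilon$, such that

$$|g-p|\le\epsilon\ \text{ on }B(0,1),\qquad p=\sum_{k=1}^Db_kg_k .$$

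*Step 2: ranks of the Taylor terms.* At $A_jx$, the function $F_j$ agrees to order $D$ with a polynomial of degree $D$ in $\psi_1,\dots,\psi_r$. Ranks are subadditive under sums and submultiplicative under products. This polynomial in the $\psi_i$ therefore has rank at most $(r+1)^Dr^D$.

The same bound holds for the matrix of its Taylor coefficients at any cut. The coefficients of total degree $k$ occupy $k+1$ blocks of that matrix. Hence, for $k\le D$, the degree-$k$ Taylor term of $F_j$ has rank at most

$$r'=(D+1)(r+1)^Dr^D .$$

For $k\ge2$, Assumption 2 bounds this term by $L^k$ on the real unit ball. The linear term $g_1$ and the proximal quadratic are bounded by constants and have rank at most two. Thus $p\in B_0\,\mathcal P_{r',D}$ for a constant $B_0$.

*Step 3: computing the coefficients.* Estimate each Taylor coefficient of order at most $D$ by the corresponding forward difference with step $h\le1/D$. This uses at most $(d+1)^D$ values of $g$.

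By polarization, mixed derivatives of order at most $D+1$ are bounded by a constant. If the evaluation errors are at most $h^{D+1}$, every coefficient therefore has error $O(h)$. Take $h$ to be a sufficiently small constant multiple of $(d+1)^{-D}$. We obtain a polynomial $\widetilde p$ whose coefficients differ from those of $p$ by at most $\epsilon$ in total.

Every monomial of degree at most $D$, with either sign, lies in $\mathcal P_{1,D}$. Therefore

$$\widetilde p\in(B_0+1)\,\mathcal P_{r',D},\qquad |g-\widetilde p|\le2\epsilon\ \text{ on }B(0,1).$$

Apply Theorem 4 to $\widetilde p/(B_0+1)$ with accuracy $\epsilon/(B_0+1)$. Its output $z$ satisfies $g(z)\le\min_{B(0,1)}g+5\epsilon$ with probability at least $1-\zeta$. Replacing $\epsilon$ by $\epsilon/5$ and returning $x+Rz$ proves the theorem. ∎
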